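# A Dichotomy for the Monitorability of Parametric Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime verification tools commonly handle data by trace slicing: a regular property is required of the subtrace that belongs to each binding of its parameters. We determine how the monitorability hierarchy of Aceto et al. behaves for these universally quantified properties. Safety and co-safety reduce to the data-free case. The informative and persistently informative levels, which are the two forms of Pnueli–Zaks monitorability, depend on the sets of parameters that events may carry. If these sets form a chain, then both levels are decidable, and for each fixed property a monitor that gives every possible verdict needs constantly many operations per event. If two of the sets are incomparable, then both levels are undecidable, and there is a fixed property whose bad prefixes form a PSPACE-complete set. This happens already with two parameters and unary events, although satisfiability and equivalence stay decidable. In both cases, every property at one of the two levels has a polynomial-time monitor with the corresponding guarantee.

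## 1 Introduction

A monitor is worth running only if it can reach a verdict. Aceto, Achilleos, Francalanza, Ingólfsdóttir and Lehtinen [1] arrange the guarantees that a monitor may give into a hierarchy. At the demanding end, a monitor detects all violations or all satisfactions, which is possible for safety and co-safety properties. Further up, an *informative* monitor reaches a verdict on some trace, and a *persistently informative* one can always still reach a verdict. These two levels are the existential and universal readings of the definition of Pnueli and Zaks [15]. For regular properties over a finite alphabet, each level is decidable and finite-state monitors suffice (see also [3,12]).

The events of real programs carry data, and the effect of infinite alphabets on the hierarchy is left open in [1]. A standard way to specify properties of data is *parametric trace slicing* [17], which underlies Tracematches, JavaMOP and MarQ [5,7,16,17]. One writes a regular property for a single tuple of objects. The tool checks it, for every tuple, on the *slice* of the trace that concerns this tuple. The formalism has no equality tests or registers, and no slice can inspect another. One might therefore expect that monitorability can be settled one slice at a time. It cannot.

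**Example 1.** Participants vote with events yes⟨x⟩ and no⟨x⟩. A coordinator issues the decisions commit and abort, which carry no parameter and may be revised. We require of each participant that, if it votes, there is a last decision and this decision agrees with its first vote. No finite slice determines the requirement, since a further vote and decision can make it true or false. So a monitor that examines slices separately never gives a verdict. Yet yes⟨1⟩ no⟨2⟩ is an irreparable violation, and every trace can be extended by such a pair of votes. The parametric property is persistently informatively monitorable. ∎

**Contributions.** We study properties ∀P, which require a regular property P of every slice, over finite and infinite traces. Their monitorability is governed by the *shape* of the specification: the family of parameter sets that its events may carry. Example 1 has the shape {∅, {x}}, which is a chain under inclusion. The shape {{x}, {y}} is not a chain, and neither is that of the usual iterator events update⟨c⟩, create⟨c,i⟩ and next⟨i⟩.

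| | Chain | Any other shape |
|---|---|---|
| Satisfiability, equivalence | decidable | decidable |
| Safety, co-safety | decidable | decidable |
| Informative monitorability | decidable | Σ⁰₁-complete |
| Persistently informative monitorability | decidable | Σ⁰₁-complete |
| Giving every possible verdict, for a fixed property | O(1) operations per event | PSPACE-complete for some property |

*Table 1. The hierarchy for properties ∀P with P regular.*

Our principal results are the following.

1. We prove the dichotomy of Table 1 (Theorems 4 and 5). The known undecidability results for monitoring with data [4,8] concern logics that can already encode computations in their satisfiability or validity problems. Here those problems reduce to finite automata. Our reduction instead forces every *repair* of a trace to perform an exhaustive search, and hides a computation in that search.
2. For every shape, we characterise the levels operationally. Ordinary slicing monitors suffice for safety and co-safety (Theorem 1). Monitors that inspect boundedly many values together suffice for the two informative levels (Theorem 2), although outside chains the bound is not computable.
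3. We give a decidable condition, for every shape, under which ordinary slicing loses neither informative guarantee (Theorem 3).

Two supporting proofs are in Appendix A.

## 2 Preliminaries

*Traces and properties.* For an alphabet A, possibly infinite, let A^∞ = A* ∪ A^ω. A *property* is a set P ⊆ A^∞. When A is finite, P is *regular* if its finite traces form a regular language and its infinite traces an ω-regular one. Regular properties are given by automata.

The *state* of a finite trace s is the set {f | sf ∈ P}. A regular property has finitely many states, and they can be computed. The trace s is *good* if its state is A^∞, and *bad* if its state is empty (cf. [14]). We call s *blocked* if it has no good extension. Every trace counts as an extension of itself.

*Monitors.* We use the notions of [1]. A monitor accepts some finite traces and rejects some finite traces, and both sets are closed under extension. For a property P, a monitor is

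- *sound* if it accepts only good traces and rejects only bad ones;
- *maximal* if it accepts exactly the good traces and rejects exactly the bad ones;
- *violation-complete* if it rejects a prefix of every trace outside P, and *satisfaction-complete* if it accepts a prefix of every trace in P;
- *informative* if it gives a verdict on some finite trace;
- *persistently informative* if it gives a verdict on some extension of every finite trace.

The properties with a sound violation-complete monitor are the *safety* properties. Those with a sound satisfaction-complete monitor are the *co-safety* properties. The union and the intersection of these classes are the partially and the completely monitorable properties.

For brevity, we call a property *informative* or *persistent* if it has a sound monitor that is informative or persistently informative, respectively. Thus P is informative iff some finite trace is good or bad. It is persistent iff every finite trace has a good or bad extension.

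*Parametric traces.* We follow Roşu and Chen [17]. Fix a finite set X of *parameters*, and let n = |X|. A *signature* is a finite set E of event names with a set D(e) ⊆ X for each name e. It has *shape* 𝒮 ⊆ 2^X if every D(e) lies in 𝒮.

A *binding* is a partial map θ from X to the set ℕ of *values*. We write η ⊆ θ if θ extends η, and θ|Y for the restriction of θ to the parameters in Y. An *event* e⟨η⟩ consists of a name e and a binding η with domain D(e). The letters τ and σ range over traces of events. The *slice* τ↾θ ∈ E^∞ lists, in order, the names of the events e⟨η⟩ of τ with η ⊆ θ.

**Definition 1.** For P ⊆ E^∞, the *parametric property* ∀P is the set of traces τ such that τ↾θ ∈ P for every binding θ. ∎

The semantics of [17] returns one verdict per binding, and Definition 1 takes their conjunction. From now on P is regular. Note that ∀P is invariant under permutations of the values.

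Let val(τ) be the set of values in τ. We say that τ is *over* W if val(τ) ⊆ W. The trace τ[W] is obtained by deleting every event that mentions a value outside W. The binding θ[W] is the restriction of θ to the parameters whose value is in W. Then

τ[W]↾θ = τ↾θ[W].  (1)

For f ∈ E^∞ and a total binding θ, let f⟨θ⟩ replace each name e in f by e⟨θ|D(e)⟩.

**Lemma 1.** *The following hold for ∀P.*

1. *If τ ∈ ∀P, then τ[W] ∈ ∀P. Hence, for finite τ, if τ[W] is bad then τ is bad.*
2. *A finite trace is good iff all its slices are good for P. Hence, if τ is good then τ[W] is good.*
3. *A finite trace over W is bad iff it has no extension over W in ∀P. It is blocked iff it has no good extension over W.*

*Proof.* Item 1 follows from (1) and from (τσ)[W] = τ[W]σ[W].

For item 2, a trace whose slices are all good is clearly good. Conversely, let τ be good, let θ be a binding, and let f ∈ E^∞. Extend θ to a total binding θ′ using values outside val(τ). The θ′-slice of τ·f⟨θ′⟩ is (τ↾θ)f, which therefore lies in P.

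For item 3, restrict any given extension to W and apply items 1 and 2. ∎

**Lemma 2.** *For finite W, the sets of good, bad and blocked traces over W are effectively regular. For fixed P, deciding whether a finite trace is bad for ∀P is in PSPACE.*

*Proof.* By (1), only the (|W|+1)ⁿ bindings with values in W matter for traces over W. So the traces over W in ∀P form an intersection of that many inverse projections of P. The first claim now follows from Lemma 1.

For the second, take W = val(τ). By Lemma 1(3), badness is an emptiness test for an intersection of polynomially many automata, each with a constant number of states, on finite and on infinite words. ∎

## 3 Safety and Co-safety

A parametric property is determined by its behaviour on a single tuple of objects. For Y ⊆ X and f ∈ E^∞, let f|Y keep the names e with D(e) ⊆ Y.

**Definition 2.** The *core* of P is P° = {f | f|Y ∈ P for all Y ⊆ X}. The *slicing monitor* rejects a finite trace if some slice is bad for P°, and accepts it if all slices are good for P°. ∎

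The core is effectively regular.

**Proposition 1.** *We have ∀P = ∀P°. For total θ, we have f ∈ P° iff f⟨θ⟩ ∈ ∀P. Consequently ∀P ⊆ ∀Q iff P° ⊆ Q°, so satisfiability, validity and equivalence are decidable.*

*Proof.* The first claim follows from P° ⊆ P and (τ↾θ)|Y = τ↾(θ|Y). The second holds because the slices of f⟨θ⟩ are exactly the traces f|Y. Together they give the third. ∎

The slicing monitor is therefore sound. By Lemma 1(2), applied to P°, it accepts exactly the good traces.

**Theorem 1.** *For every signature, ∀P is a safety (resp. co-safety) property iff P° is. In that case the slicing monitor is violation-complete (resp. satisfaction-complete).*

*Proof.* Fix a total θ. By Proposition 1, if s⟨θ⟩ is good or bad for ∀P, then s is good or bad, respectively, for P°. So safety and co-safety pass from ∀P to P°.

Suppose P° is a safety property and τ ∉ ∀P. Some slice of τ has a bad prefix, so the slicing monitor rejects a prefix of τ.

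Suppose P° is a co-safety property and τ ∈ ∀P. There may be infinitely many slices, and we need a single prefix on which all of them are good. Define increasing finite prefixes τ₀ = ε, τ₁, …, τₙ₊₁ of τ as follows. With Wₖ = val(τₖ), choose τₖ₊₁ so that τₖ₊₁↾η is good for each of the finitely many bindings η with values in Wₖ.

Now let θ be any binding. The n+2 bindings θ[W₀] ⊆ … ⊆ θ[Wₙ₊₁] cannot all differ, so θ[Wₖ] = θ[Wₖ₊₁] for some k ≤ n. Then

τₖ₊₁↾θ = τₖ₊₁↾θ[Wₖ₊₁] = τₖ₊₁↾θ[Wₖ],

and this slice is good. So the slicing monitor accepts τₙ₊₁. ∎

Safety, co-safety, and partial and complete monitorability are thus decidable.

*Safety and co-safety, syntactically.* The regular safety and co-safety properties are those definable in the fragments sHML and cHML [1,2]. The proof above also shows that ∀Q is a safety or co-safety property whenever Q is. So the two parametric classes consist exactly of the properties ∀φ with φ in sHML or cHML, respectively.

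**Example 2.** Theorem 1 fails in both directions at the informative levels. In Example 1, P° = P is not informative, while ∀P is persistent. For the other direction, take the events open⟨x⟩ and close⟨x⟩, and let P say that if open occurs then close occurs. Then P° = P is persistent. But ∀P is not informative, because one can always close all objects and can always open a new one. ∎

## 4 Informative Monitorability, Operationally

Example 1 needs a monitor that looks at two values together. We show that some fixed number of values always suffices.

**Definition 3.** The *k-local monitor* mₖ accepts a finite trace τ if all its slices are good for P. It rejects τ if τ[W] is bad for some set W of at most k values. ∎

By Lemma 1, mₖ is sound and accepts all good traces. For fixed P and k, its verdict can be computed in polynomial time: there are polynomially many relevant sets W, and by Lemma 2 one fixed automaton tests each τ[W] after a renaming.

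Write [k] = {1,…,k}. By Lemma 2, the following conditions are decidable, given P and k.

- **(Iₖ)** Some trace over [k] is good or bad.
- **(Pₖ)** Every blocked trace over [n] has a bad extension over [n+k].

**Theorem 2.** *For every signature:*

1. *∀P is informative iff (Iₖ) holds for some k, and then mₖ is informative.*
2. *∀P is persistent iff (Pₖ) holds for some k, and then mₙ₊ₖ is persistently informative.*

*In particular, both levels are recursively enumerable.*

*Proof.* Item 1 follows by renaming values.

Suppose ∀P is persistent, so that every blocked trace has a bad extension. For a trace τ over [n], consider the table of the states of its slices τ↾θ, where θ has values in [n]. By (1), this table determines the set of all σ with τσ ∈ ∀P. There are finitely many tables. Choose one bad continuation for each table of a blocked trace, and rename its new values. This gives (Pₖ) for some k.

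Now assume (Pₖ). Let τ be a finite trace and let U = val(τ). We go through the bindings θ with values in U, maintaining an extension τ′ of τ over U. Let W be the range of the current θ, so that |W| ≤ n.

If τ′[W] is not blocked, then by Lemma 1(3) there is a σ over W such that τ′[W]σ is good. Replace τ′ by τ′σ. Its θ-slice is now good, and stays good afterwards. If this case applies to every θ, then the final τ′ is accepted.

Otherwise τ′[W] is blocked at some stage. By (Pₖ) and renaming, τ′[W]σ is bad for some σ such that W′ = W ∪ val(σ) has at most n+k elements. We may choose the values in W′∖W outside U. Then (τ′σ)[W′] = τ′[W]σ, so mₙ₊ₖ rejects τ′σ.

Thus mₙ₊ₖ is persistently informative. Since it is sound, ∀P is persistent. ∎

The failure of slicing in Example 1 can occur only when the core is not persistent.

**Theorem 3.** *Suppose P° is persistent. Then the slicing monitor is informative iff ∀P is informative, and it is persistently informative iff ∀P is persistent. Under this assumption both questions are decidable, for every signature.*

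*Proof.* Suppose the slicing monitor rejects no extension of τ. We show that no extension τ′ of τ is bad. Choose a finite nonempty W ⊇ val(τ′), and go through the total bindings θ with values in W. The current θ-slice has a continuation s that makes it good or bad for P°. Append s⟨θ⟩. By assumption the slice does not become bad, so it becomes good.

At the end, the slices of all these total bindings lie in P°. Every other slice has the form f|Y for one of them, f, and so lies in P. We have found an extension of τ′ in ∀P.

Hence a trace with a bad extension has a rejected extension. As the monitor accepts all good traces, the two equivalences follow. A rejection depends on one slice, hence on at most n values. So ∀P is informative iff (Iₙ) holds, and persistent iff (Pₙ) holds. ∎

**Remark 1.** The assumption holds when P is a Boolean combination of safety properties. Then P° is such a combination too, and persistent properties include the safety properties and are closed under Boolean operations. ∎

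## 5 Nested Parameters

In this section the shape is a chain.

**Theorem 4.** *For signatures whose shape is a chain:*

1. *One can compute from the signature and P a number N such that m_N is maximal for ∀P.*
2. *It is decidable whether ∀P is informative, and whether it is persistent.*
3. *One can construct an implementation of the maximal monitor that performs, on each event, a number of pointer, counter and dictionary operations that depends only on the signature and P.*

Let ∅ = S₀ ⊊ S₁ ⊊ … ⊊ S_d list the shape, with the empty set added. A *node of depth j* is a binding with domain Sⱼ. Its *parent* is its restriction to Sⱼ₋₁, and the empty binding is the *root*. The slice of a node consists of the events at that node and at its ancestors.

**Definition 4.** A *state tree* is a finite set K of nodes that contains the root and is closed under parents, with a state q(α) of P for each α ∈ K. It is *solvable* if there is a trace σ, whose events are all at nodes of K, with σ↾α ∈ q(α) for every α ∈ K. A *homomorphism* of state trees preserves the root, the parent relation and the states. ∎

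For a finite trace τ, the state tree K(τ) consists of the root, the bindings of the events of τ, and their ancestors. It assigns to α the state of τ↾α.

The second part of the next lemma is a copycat argument, of the kind used for populations of identical processes [10].

**Lemma 3.** *A finite trace τ is bad iff K(τ) is unsolvable. If there is a homomorphism h: K → K′ and K′ is solvable, then K is solvable.*

*Proof.* If τσ ∈ ∀P, delete from σ the events outside K(τ). This changes no slice of a node of K(τ), so the result solves K(τ). Conversely, let σ solve K(τ). For any θ, the slice (τσ)↾θ equals the slice of the deepest node of K(τ) that θ extends. So τσ ∈ ∀P.

Now let σ′ solve K′. Obtain σ by replacing each event e⟨α⟩ of σ′ by the finitely many events e⟨β⟩ with h(β) = α, in any order. For β ∈ K, the map h sends the path from the root to β bijectively onto the path from the root to h(β). Hence σ↾β = σ′↾h(β), which lies in q(h(β)) = q(β). ∎

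Define the *type* of a node of a state tree by

tp(α) = (q(α), {tp(β) | β is a child of α in the tree}).

Let 𝒬 be the set of states of P. Types at depth j lie in a finite set 𝒯ⱼ, where 𝒯_d = 𝒬 × {∅} and 𝒯ⱼ = 𝒬 × 2^(𝒯ⱼ₊₁).

If the roots of two trees have the same type, then matching children of equal types from the root down gives homomorphisms in both directions. So solvability depends only on the type of the root. It can be decided for each type, by an emptiness test on one tree of that type.

*Proof of Theorem 4.* Let N = n·|𝒯₁|⋯|𝒯_d|, and let τ be bad. From the root of K(τ) down, keep one child of each type at every kept node. Call the resulting subtree K₀, and let W be its set of values. The tree K₀ has at most |𝒯₁|⋯|𝒯_d| leaves, so |W| ≤ N.

Map the root to itself. Map a child of α to the kept child of the image of α that has the same type in K(τ). This is a homomorphism K(τ) → K₀.

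Every leaf of K₀ is a leaf of K(τ), so it is the root or the binding of an event of τ[W]. By (1), the nodes of K₀ have the same slices in τ and in τ[W]. So K₀ is a subtree of K(τ[W]) with the same states. By Lemma 3, τ[W] is bad. This proves item 1.

Since τ[∅] is good whenever τ is, it follows that ∀P is informative iff (I_N) holds. Next, let τ be a trace over [n] with a bad extension τσ. Choose W with |W| ≤ N such that (τσ)[W] is bad. By Lemma 1(1), τ·σ[W ∪ [n]] is bad. So, by renaming and Theorem 2, ∀P is persistent iff (P_N) holds. This proves item 2.

For item 3, the type of the root of K(τ) determines the verdict. The trace is bad iff this type is unsolvable, and good iff every state in it is E^∞. Appendix A.1 shows how to maintain the type with constantly many operations per event. ∎

## 6 Incomparable Parameters

Fix a shape 𝒮 that contains two sets S and S′, neither of which includes the other. The input of the decision problems below is a signature of shape 𝒮 and a regular property P.

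**Theorem 5.** *For every shape that is not a chain:*

1. *It is Σ⁰₁-complete to decide whether ∀P is informative, and likewise whether it is persistent.*
2. *There is a fixed P for which the set of bad traces of ∀P is PSPACE-complete.*
3. *There is a fixed P for which no local monitor is maximal.*

The proof goes through a problem about matrices.

*From matrices to traces.* A *synchronous relation* over a finite alphabet Γ is a set of pairs of words of equal length that is regular as a language over Γ × Γ. A *system* is a family (R_c) of synchronous relations, indexed by a finite nonempty set C of *colours*.

A *matrix* T is a partial map from I × J to C, where I and J are disjoint finite sets of *rows* and *columns*. Rows and columns are both called *agents*. A row and a column are *opposite* to each other.

**Definition 5.** A *realisation* of T gives each agent a a word u_a such that (uᵢ, uⱼ) ∈ R_c whenever T(i,j) = c. ∎

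**Lemma 4.** *From a system one can compute a signature of shape {S, S′} and a regular P such that every finite trace τ has an associated matrix T_τ, and the following hold.*

1. *τ is bad for ∀P iff T_τ has no realisation.*
2. *From a matrix T one can compute in polynomial time a trace τ with T_τ = T, up to the names of the agents and to agents without entries.*
3. *∀P is informative iff it is persistent iff some matrix has no realisation.*

*Proof.* Let # be a symbol outside Γ. The names with parameter set S are open_c for c ∈ C, close, and row_g for g ∈ Γ ∪ {#}. The names with parameter set S′ are mark and col_g for g ∈ Γ ∪ {#}. We call row_g and col_g *work* names, and the others *setup* names.

Given f ∈ E^∞, delete its work names and look for the first factor of the form open_c mark. If there is one, then f has *colour* c. Otherwise f is *uncoloured*. For words u = g₁…g_ℓ and v = h₁…h_ℓ, put

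enc(u,v) = row_# col_# row_{g₁} col_{h₁} … row_{g_ℓ} col_{h_ℓ}.

The property P contains all uncoloured traces. It contains a trace of colour c iff that trace is finite and its sequence of work names ends with enc(u,v) for some (u,v) ∈ R_c. This property is regular.

The rows of T_τ are the bindings with domain S that occur in τ, and its columns are those with domain S′. Put T_τ(i,j) = c if i and j agree on S ∩ S′ and τ↾(i ∪ j) has colour c. Every slice consists of the events of at most one row and at most one column. So the coloured slices are exactly those recorded in T_τ.

*Item 1.* Suppose (u_a) realises T_τ. Extend τ in steps p = 1, 2, …. In step p, first each row and then each column a emits the work event for the p-th letter of #u_a, if this letter exists. No colour changes. For each entry (i,j), the work names of its slice now end with enc(uᵢ,uⱼ). So the extension lies in ∀P.

Conversely, let τσ ∈ ∀P. Colours persist under extension. So an agent a with an entry in T_τ has finitely many events in τσ, and one of them carries #. Let u_a consist of its work letters after its last #. If T_τ(i,j) = c, then the work names of the slice of i ∪ j end with some enc(u,v) with (u,v) ∈ R_c. Necessarily u = uᵢ and v = uⱼ.

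*Item 2.* Choose x ∈ S∖S′ and y ∈ S′∖S, and number the agents by distinct positive integers. Represent row i by the binding on S that maps x to i and everything else to 0. Represent column j by the binding on S′ that maps y to j and everything else to 0. All rows agree with all columns on S ∩ S′.

For each entry T(i,j) = c, write the three events open_c⟨i⟩ mark⟨j⟩ close⟨i⟩. In the slice of a row and a column, an open is directly followed by mark only within the triple written for that very pair.

*Item 3.* No trace is good: appending open_c and mark on fresh values creates a coloured slice without work names. If σ is bad and τ is any finite trace, rename σ so that it shares no value with τ. Every event mentions a value, so (τσ)[val(σ)] = σ. By Lemma 1, τσ is bad. Thus both levels are equivalent to the existence of a bad trace, and items 1 and 2 finish the proof. ∎

*Forcing a computation.* We need a system in which all matrices are realisable exactly when a given machine does not halt. There are two obstacles. The matrices are arbitrary, so we cannot assume that they describe a successor relation or a grid. Moreover, a realisation survives the deletion of agents, so the relations cannot demand that a further agent exists.

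We therefore use the matrix only to tell agents apart. The relations force the agents to run a depth-first search, in which an agent on the stack must try every opposite agent that is not yet on it. Along the stack, the agents display successive configurations of the machine. A counting argument shows that the search cannot end early.

**Lemma 5.** *From a deterministic Turing machine M one can compute a system (R₀, R₁) such that every matrix has a realisation iff M does not halt on the blank tape.*

*Proof.* Write configurations of M as words over an alphabet Δ, padded with blanks. The paddings of the starting configuration, called *initial*, form a regular set. The one-step relation ⊢ between configurations of equal length is synchronous. The machine does not halt iff, for every m, there is a sequence w₁ ⊢ … ⊢ w_m with w₁ initial.

*The relations.* The word of an agent is a sequence of blocks, called *rounds*. A block consists of a header letter followed by a word over Δ, the agent's *label* in that round. The header holds one *bit* and four flags: on, parent, grand and low. An agent that does not show on is *off*. A *visit* of an agent is a maximal interval of rounds in which it is on.

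For c ∈ {0,1}, the relation R_c contains the pairs of such words that have equal length, have their headers in the same positions, and obey the rules below. The rules must hold with a as the row and b as the column, and also with the roles exchanged.

- **(R1)** Whenever a shows parent, the bit of b is c.
- **(R2)** For each visit A of a in whose first round b is off, b has a visit B ⊆ A such that:
  - (i) a shows parent in the first round of B;
  - (ii) in every round of B, the label of a is related by ⊢ to the label of b;
  - (iii) in every round of B in which b shows parent, a shows grand.
- **(R3)** If a shows grand in a round of a visit A, and b is on in that round, then b shows parent in that round or b is on in the first round of A.
- **(R4)** Whenever a shows low and b is on, b shows parent.
- **(R5)** The agent a has a visit A in whose first round a shows low and b is off. Throughout this visit, the label of a is initial, and b shows low whenever a shows parent.

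Each rule can be written in monadic second-order logic over the pair of words. So R₀ and R₁ are effectively synchronous.

*If M does not halt, then every matrix has a realisation.* Let T be a matrix, and fill its undefined entries arbitrarily. Let m be its number of agents, and fix w₁ ⊢ … ⊢ w_m with w₁ initial.

Consider the finite tree of all sequences a₁…aₖ, with k ≥ 0, of distinct agents in which consecutive agents are opposite. Walk through this tree depth first, starting and ending at the empty sequence. Produce one round each time the walk is at a sequence, including each return from a child. In a round for a₁…aₖ:

- Exactly the agents a₁,…,aₖ are on.
- Each a_p has label w_p, and all other agents have label w₁.
- If k ≥ 2, then aₖ₋₁ shows parent. Each agent opposite to aₖ₋₁ takes their common entry of T as its bit.
- If k ≥ 3, then aₖ₋₂ shows grand.
- If k is 1 or 2, then all agents on the same side as aₖ show low.

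No other flag is shown, and all other bits are 0.

Rule (R1) holds by construction. The visits of a correspond to the sequences π that end in a: the visit is the time spent in the subtree of π, and its first round is a round for π. If an opposite agent b is off in that round, then πb is a child of π, and the visit for πb satisfies (R2).

If a shows grand during the visit for π, then the round is for a sequence πb′a′. An opposite agent that is on lies in π or is b′, and b′ shows parent. This gives (R3).

Suppose a shows low. If k = 1, no agent opposite to a is on. If k = 2, the only such agent is a₁, which shows parent. This gives (R4). Finally, the visit for the one-element sequence a satisfies (R5).

*If every matrix has a realisation, then M does not halt.* Let m ≥ 2, and take a realisation of the m × m identity matrix, with 1 on the diagonal and 0 elsewhere. All entries are defined, so all agents have the same rounds.

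Two distinct rows differ in some column, and two distinct columns differ in some row. So (R1) implies:

(∗) In each round, at most one row and at most one column show parent.

We construct agents a₁,…,a_m on alternating sides, with visits A₁ ⊇ … ⊇ A_m, such that each Aₖ₊₁ is supplied by (R2) for Aₖ. Let sₖ be the first round of Aₖ. Let νₖ be the number of agents opposite to aₖ that are on in round sₖ. We maintain νₖ ≤ k.

Take any row a₁ and any column a₂. Let A₁ be the visit that (R5) supplies for this pair. Since a₂ is off in round s₁, (R2) supplies A₂. The agent a₁ shows low in round s₁. By (R2)(i) and (R5), a₂ shows low in round s₂. So (R4) and (∗) give ν₁ ≤ 1 and ν₂ ≤ 1.

Now let 2 ≤ k < m. There are m agents opposite to aₖ, and νₖ ≤ k < m. So one of them, aₖ₊₁, is off in round sₖ. Let Aₖ₊₁ be the visit that (R2) supplies.

By (R2)(i), aₖ shows parent in round sₖ₊₁. This round lies in Aₖ, so by (R2)(iii) aₖ₋₁ shows grand in it. The agents opposite to aₖ₊₁ are those opposite to aₖ₋₁. By (R3), each of them that is on in round sₖ₊₁ shows parent there, or was on in round sₖ₋₁. By (∗),

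νₖ₊₁ ≤ νₖ₋₁ + 1 ≤ k,

which completes the construction.

The round s_m lies in all the visits. By (R5) and (R2)(ii), the labels of a₁,…,a_m in that round form a sequence w₁ ⊢ … ⊢ w_m with w₁ initial. As m was arbitrary, M does not halt. ∎

*Proof of Theorem 5.* By Lemmas 4 and 5, we can compute from M a property that is persistent if M halts, and is not even informative otherwise. Theorem 2 gives membership in Σ⁰₁. This proves item 1.

Appendix A.2 gives a fixed system for which realisability of a given matrix is PSPACE-hard. Item 2 follows by Lemmas 2 and 4, since PSPACE is closed under complement.

For item 3, take the system whose two relations are equality and inequality of one-letter words over {0,1}. Let the entries of T form a single cycle through more than k agents, with exactly one inequality. Then T has no realisation, but it has one after any agent is deleted. So the trace τ of Lemma 4(2) is bad. If |W| ≤ k, then τ[W] has lost some agent and is not bad. Hence mₖ does not reject τ. ∎

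In [1], the informative level is characterised by a syntactic fragment. Theorem 5 limits every such characterisation in the parametric setting.

**Corollary 1.** *Fix a shape that is not a chain.*

1. *For informative ∀P, the least k for which mₖ is informative has no computable bound in the size of the specification.*
2. *Let 𝓕 be a decidable set of informative specifications that contains an equivalent of every informative specification. Then the size of the smallest such equivalent has no computable bound.*

*Both statements also hold for the persistent level.*

*Proof.* A bound in item 1 would let us decide whether M halts by testing one condition (Iₖ). A bound in item 2 would let us decide the level by finitely many equivalence tests, using Proposition 1. ∎

## 7 Related Settings

*Infinite traces and active domains.* The lower bounds do not depend on admitting finite traces. In Lemma 4, a finite trace can be followed by infinitely many work events of a fresh row without changing its membership in ∀P. So the good and bad prefixes are the same over infinite traces only. Nor do the lower bounds depend on partial bindings. For X = S ∪ S′, only total bindings of observed values are ever coloured, so one may quantify over those alone, as in [7].

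*Logics with data.* Bauer, Küster and Vegliach [8] show that recognising good and bad prefixes is undecidable for a first-order temporal logic. The work closest in aim to ours is that of Aceto et al. [4]. They study monitors that detect all satisfactions or all violations for a μ-calculus with data quantifiers and equality tests, and show that no decidable fragment captures the monitorable properties. In our setting those levels are decidable, and so is the status of each single prefix. What is undecidable is whether a bad prefix exists.

*Nesting conditions.* Nesting of attributes governs the decidability of satisfiability for freeze LTL [11], and a related hierarchy condition governs the evaluation of conjunctive queries under updates [9]. Our boundary differs from the latter. Two unrelated unary relations are harmless for query evaluation, whereas the shape {{x},{y}} already has the full hardness of Theorem 5.

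*Synchronous relations.* Configuration graphs of Turing machines are a standard source of undecidability for synchronous relations; see, for example, [6]. What Lemma 5 adds is the forced search, which extracts a computation from arbitrary matrices.

## 8 Conclusion

For universally quantified regular properties, the informative levels of the monitorability hierarchy are decidable exactly for the shapes that are chains. For these shapes, a tool can determine which guarantees a specification admits, and can give every possible verdict with constantly many operations per event.

For all other shapes, no tool can always tell whether monitoring will ever produce a verdict. The choice of guarantee then also affects cost. The fixed property of Theorem 5(2) is persistent, so it has a persistently informative monitor that runs in polynomial time, while its maximal monitor solves a PSPACE-complete problem.

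Our bound N is a tower of exponentials in the length of the chain, and we have not determined the exact complexity of the decidable case. Existential quantifiers and guards on values are also outside our results, since they can invalidate Lemma 1.

## A Remaining Proofs

### A.1 Maintaining the type of the root

An event e⟨β⟩ changes the state of every node in the subtree of β. We postpone these changes and merge equal postponed changes. Merging runs of a finite automaton in this way is a known device; see, for example, [13].

Let 𝓜 be the finite set of maps from 𝒬 to 𝒬. A map g acts on a type t by being applied to every state in t. We write g·t for the result.

Each node stores a state and divides its children into *groups*, which may become empty. Each group has a *pending map* in 𝓜, and distinct groups of one node have distinct pending maps. A group also counts its members by stored type. The *stored type* of a node is its stored state together with the set of all f·t such that its group with pending map f has a positive count for t.

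The invariant is that the true type of a node is obtained from its stored type by applying the pending maps on the way up to the root, nearest first. In particular, the stored type of the root is its true type.

To *apply* a map g to a node, apply g to its stored state and replace each pending map f of its groups by g∘f. Then merge groups with equal maps, adding their counters. This changes the stored type from t to g·t, using constantly many operations.

An event e⟨β⟩ is handled in three steps.

1. Descend from the root to β, looking up each next node in a dictionary. If the node exists, remove it from its group and apply that group's pending map to it. Otherwise create it, with no children and with the stored state of its parent. This is its true state, since no map is pending on the path above it.
2. Apply to β the map on states induced by e.
3. Return to the root. Insert each node of the path, with its new stored type, into the group of its parent whose pending map is the identity. Create this group if necessary.

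These steps preserve the invariant and involve at most d+1 nodes.

It remains to find the current group of a node. A node points to the group into which it was last inserted. When two groups merge, the younger one is retired and points to the older one. The *rank* of a current group is the number of older current groups of the same node, which is less than |𝓜|. Ranks never increase, and a group is always retired into a group of smaller rank. The pointers along a chain are created in order, so every chain has length at most |𝓜|. Hence a lookup takes constantly many steps. ∎

### A.2 A fixed system with PSPACE-hard realisability

Fix a deterministic linear bounded automaton with a PSPACE-complete language. Write its configurations as words over Δ, so that the next content of a cell is a function δ of the contents of its left neighbour, itself and its right neighbour. A border symbol ⊣ stands for a missing neighbour. We may assume that the automaton accepts iff a designated symbol eventually appears in the first cell.

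A *history* is a nonempty word of triples (lₜ, cₜ, rₜ) such that cₜ₊₁ = δ(lₜ, cₜ, rₜ). Given a starting configuration d₁…d_ℓ with ℓ ≥ 2, take the odd cells as rows and the even cells as columns. Define an entry only for neighbouring cells p and p+1. Its relation requires that:

- the two words are histories of equal length, whose first middle components are d_p and d_{p+1};
- at each time, the right component for p is the middle component for p+1, and the left component for p+1 is the middle component for p;
- if p = 1, then all left components for p are ⊣, and its last middle component is the designated symbol;
- if p+1 = ℓ, then all right components for p+1 are ⊣.

This relation is synchronous. It depends only on d_p, d_{p+1}, the parity of p, and whether p = 1 and whether p+1 = ℓ. So finitely many colours suffice, independently of the input.

The histories of the cells in an accepting computation realise the matrix. Conversely, by induction on t, the middle components at time t in any realisation form the t-th configuration of the automaton. So the matrix has a realisation iff the automaton accepts. ∎
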